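# Quadratic Lower Bounds for Computing the 1-Norm Condition Number of a Toeplitz Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [T. Feng, G. Wu, and Y. Wei. *Inexact shift-and-invert Arnoldi for Toeplitz matrix exponential*, arXiv:1503.04886], the 1-norm condition number $\kappa_1(T)$ of an $n\times n$ Toeplitz matrix is estimated from two linear solves through the Gohberg–Semencul formula (GSF). Such a solve costs $O(n\log^2n)$ operations, whereas the known way to obtain $\kappa_1(T)$ itself visits all $n^2$ entries of the inverse. We ask whether this can be avoided, and give three answers. First, for complex matrices, every exact algorithm built from arithmetic, square roots and comparisons needs $\Omega(n^2)$ operations for infinitely many $n$, even on Hermitian matrices arbitrarily close to the identity. This bound is unconditional and is matched by Trench's algorithm. Second, for real matrices in finite precision, the orthogonal vectors hypothesis implies that relative accuracy $n^{-\theta}$, $0<\theta\le1$, requires time $n^{1+\theta-o(1)}$, even with randomization. It also implies that $O(\log n)$ correct digits of $\kappa_1(T)$ or of $\|\exp(-T)\|_1$ require time $n^{2-o(1)}$ for well-conditioned positive definite matrices. Third, when the GSF applies, we obtain a guaranteed enclosure of $\kappa_1(T)$ whose cost is governed by the ratio of the GSF condition number to $\kappa_1(T)$.

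**Keywords:** Toeplitz matrix, Condition number, Gohberg–Semencul formula, Matrix exponential, Algebraic computation tree, Orthogonal vectors.

## 1 Introduction

Many computations with a Toeplitz matrix $T$ of order $n$ are *superfast*, that is, they take $n$ operations up to logarithmic factors. Products with a vector and linear systems are the basic examples [4, 7]. The shift-and-invert method for the Toeplitz matrix exponential is built on these two operations [17]. In this paper we study the cost of the number that measures the sensitivity of such systems,

$$\kappa_1(T)=\|T\|_1\,\|T^{-1}\|_1 . \tag{1.1}$$

For a tridiagonal matrix, (1.1) can be computed as cheaply as a linear solve [13]. For a Toeplitz matrix it can be computed in $O(n^2)$ operations by generating the inverse [20]. General-purpose estimators [12, 14] use only a few solves, but they do not guarantee any accuracy.

Feng, Wu and Wei [10] introduced the "GSF condition number", an expression in the first and last columns of $T^{-1}$. They proposed it as a way to evaluate $\kappa_1(T)$ without forming the inverse, and in their tests it exceeds $\kappa_1(T)$ by factors of about $1.2$ and $2.9$. Those two columns determine the whole inverse. It is therefore natural to hope that a better formula, or a superfast algorithm, gives $\kappa_1(T)$ itself.

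We know of no earlier result that excludes this. Demmel, Diament and Malajovich [8] related guaranteed error bounds for unstructured systems to the problem of testing whether a matrix product vanishes. Lower bounds on the number of matrix-vector products, such as [9], do not apply here, because two products reveal a Toeplitz matrix.

Our main result, Theorem 3.1, is that the algebraic complexity of $\kappa_1(T)$ for complex Toeplitz matrices is of order $n^2$. The lower bound holds for all large $n$ divisible by $192$ and uses no unproved hypothesis. Its proof relies on exact square roots. To show that the difficulty persists without them, we treat real matrices and finite precision in Theorems 3.2 and 3.3, assuming the orthogonal vectors hypothesis. Theorem 3.4 shows that a deterministic algorithm with running time $O(n^{2-\delta})$ and any inverse polynomial accuracy would yield superlinear lower bounds for logarithmic-depth circuits.

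Section 2 recalls the GSF and fixes the models of computation. Section 3 proves the lower bounds. Section 4 gives estimators with proven accuracy, and Section 5 lists what remains open.

## 2 The GSF condition number and the cost of a computation

Indices run from $0$ to $n-1$, and $\mathbf e_0,\dots,\mathbf e_{n-1}$ are the unit vectors. Let $Z_\phi$ be the shift with $Z_\phi\mathbf e_j=\mathbf e_{j+1}$ for $j<n-1$ and $Z_\phi\mathbf e_{n-1}=\phi\,\mathbf e_0$. We write $Z=Z_1$ and $Y=Z_{-1}$.

Let $\mathbf x=(\xi_i)$ and $\mathbf y=(\eta_i)$ solve $T\mathbf x=\mathbf e_0$ and $T\mathbf y=\mathbf e_{n-1}$, and suppose that $\xi_0\neq0$. The GSF [11] writes $T^{-1}$ in terms of four triangular Toeplitz matrices formed from $\mathbf x$ and $\mathbf y$. Any column $\mathbf c_j=T^{-1}\mathbf e_j$ then costs $O(n\log n)$ operations. An equivalent form of the formula is the recurrence

$$\mathbf c_0=\mathbf x,\qquad \mathbf c_j=Z_0\mathbf c_{j-1}+\frac{1}{\xi_0}\big(\eta_{n-1-j}\,\mathbf x-\xi_{n-j}\,Z_0\mathbf y\big),\quad 1\le j<n, \tag{2.1}$$

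which gives all columns, and hence $\kappa_1(T)$, in $O(n^2)$ operations [20]. The GSF condition number of [10] and its ratio to the true one are

$$\kappa_1^{GSF}(T)=\|T\|_1\frac{\|\mathbf x\|_1\|\mathbf y\|_1}{|\xi_0|},\qquad \Gamma(T)=\frac{\kappa_1^{GSF}(T)}{\kappa_1(T)} .$$

The GSF implies $\Gamma(T)\ge1/2$. Since $\|T\|_1$ costs $O(n)$ operations [16], computing $\kappa_1(T)$ is equivalent to computing $\|T^{-1}\|_1$.

For exact computation we use a generous version of the standard algebraic model [5].

**Definition 2.1.** A *computation tree* is a finite rooted tree whose inputs are the real and imaginary parts of the entries of $T$. Each inner node does one of the following:

1. it forms an affine combination of earlier values, with arbitrary fixed real coefficients;
2. it multiplies or divides two earlier values, or takes the square root of a nonnegative one;
3. it guesses a real number;
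4. it branches on the sign of an earlier value.

A leaf returns an earlier value or aborts, and an undefined operation also aborts. A run that returns a value is *completed*. The *cost* of the tree is the largest number of nodes of types 2 and 3 on a path.

An ordinary algorithm with $q$ operations gives such a tree, without guesses and of cost at most $q$. We shall use the degree bound for real quantifier elimination.

**Lemma 2.1** ([3, Theorem 14.16]). *Let $K\subset\mathbb R$ be a field and $k\ge1$. Let $\Omega\subset\mathbb R^{2+k}$ be defined by a Boolean combination of sign conditions on polynomials over $K$ of degree at most $D\ge2$. Then the projection of $\Omega$ to $\mathbb R^2$ is defined by a Boolean combination of sign conditions on finitely many polynomials over $K$ of degree at most $D^{O(k)}$. The implied constant is absolute.*

For finite precision we measure time on a word RAM and use the following assumption.

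**Hypothesis OV.** *Let $d=\lceil\log^2M\rceil$. There is no $\delta>0$ for which a randomized algorithm, given $\mathbf u_a,\mathbf v_b\in\{0,1\}^d$ $(0\le a,b<M)$, decides in time $O(M^{2-\delta})$ whether $\mathbf u_a^{\rm T}\mathbf v_b=0$ for some $a,b$.*

Here and below, a randomized algorithm must succeed with probability at least $2/3$. Hypothesis OV follows from the randomized strong exponential time hypothesis [23].

## 3 Lower bounds for the 1-norm condition number

We first place a table of $M^2$ inner products inside the inverse, or the exponential, of a Toeplitz matrix of order proportional to $M$. This gives the unconditional bound and the bound for real positive definite matrices. A second construction then relates the cost to the accuracy.

### 3.1 A table of inner products inside a function of a Toeplitz matrix

Let $f(z)=1/(1-z)$ and $\mu=1$, or let $f(z)=e^z$ and $\mu=1/2$. In both cases $f(z)=1+z+\mu z^2+\cdots$. For $T=I-X$, the matrix $f(X)$ is $T^{-1}$ or $e\cdot\exp(-T)$.

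**Lemma 3.1.** *Let $\mathbf u_a,\mathbf v_b\in\mathbb C^d$ $(0\le a,b<M)$ have entries of modulus at most $1$. Put*

$$n=96\,dM,\qquad F_b=\sum_a|\mathbf u_a^{\rm T}\mathbf v_b|,$$

*and let $s_0,\dots,s_{M-1}\in[-n,n]$. The proof below constructs Hermitian Toeplitz matrices $E,R,G$ of order $n$ with the following property. For $0<\tau\le n^{-2}$, the matrix $X=\tau^2E+\tau^3R+\tau^4G$ satisfies $\|X\|_1\le3n\tau^2$ and*

$$\Big|\,\|f(X)\|_1-\beta(\tau)-2\mu\tau^4\max_b\,(F_b-s_b)\Big|\le3n^6\tau^5, \tag{3.1}$$

*where $\beta(\tau)=1+\tau^2\|E\|_1+\tau^3\|R\|_1+2\mu n^2\tau^4$. Only $G$ depends on the $s_b$, and it does so affinely.*

The inner products will appear in $E^2$. The matrix $R$ makes the unwanted entries of $E^2$ enter the norm linearly, and $G$ cancels their contribution and singles out the relevant columns.

*Proof.* **The matrix $E$.** Put $p=24d$ and $h=pM$, so that $n=4h$. Let $\hat{\mathbf u}_a=(\mathbf u_a,\mathbf u_a)$ and $\hat{\mathbf v}_b=(\mathbf v_b,-\mathbf v_b)$, with entries indexed by $0\le l<2d$. Then $\hat{\mathbf u}_a^{\rm T}\hat{\mathbf v}_b=0$ for all $a,b$. Define

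$$k(a,l)=2h+pa+12l+5\in(2h,3h),\qquad t(b,l)=pb+12l+1\in(0,h),$$

$$C=\sum_{a,l}\hat u_{a,l}Z^{k(a,l)},\qquad S=\sum_{b,l}\hat v_{b,l}Y^{-t(b,l)},\qquad E=C+C^*+S+S^* .$$

The powers $Z^k$ and $Y^k$ are Toeplitz, with entries of modulus $1$ where $i-j\equiv k\pmod n$ and zeros elsewhere. The exponents $\pm k(a,l)$ and $\pm t(b,l)$ are distinct modulo $n$. Hence all columns of $E$ have the same 1-norm, and $\|E\|_1\le n$.

Divide the positions $(i,j)$ into three classes:

- class I, where $i-j\equiv\pm1,\pm5\pmod{12}$;
- class II, where $i-j\equiv\pm4\pmod p$;
- class III, the remaining positions, which include the main diagonal.

The matrix $E$ is supported in class I. The matrix $E^2$ vanishes there, because its nonzero entries have $i-j$ even. Let $\phi_j$ be the sum of the moduli of the class II entries in column $j$ of $E^2$. We claim that

$$\phi_{j_b}=2F_b,\qquad\text{where } j_b=pb+12(d-1)+2<h. \tag{3.2}$$

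The matrices $C,C^*,S,S^*$ occupy the residues $5,-5,-1,1$ modulo $12$. So only $CS$, $SC$, $C^*S^*$ and $S^*C^*$ meet class II. Moreover $k(a,l)-t(b',l')\equiv4+12(l-l')\pmod p$, so only terms with $l=l'$ contribute.

Write $j=j_b$, $k=k(a,l)$ and $t=t(b',l)$. Since $j+k<n$ and $j+t<k$, we have

$$Y^{-t}Z^k\mathbf e_j=\mathbf e_{j+k-t},\qquad Z^{-k}Y^t\mathbf e_j=Y^tZ^{-k}\mathbf e_j=\mathbf e_{n+j-k+t},\qquad Z^kY^{-t}\mathbf e_j=\pm\mathbf e_{j+k-t},$$

with the plus sign exactly when $t\le j$. For fixed $a$ and $b'$, the row index does not depend on $l$. If the sign does not depend on $l$ either, the sum over $l$ vanishes because $\hat{\mathbf u}_a^{\rm T}\hat{\mathbf v}_{b'}=0$.

The sign varies only in the product $CS$ with $b'=b$. There it is $+$ for $l<d$ and $-$ for $l\ge d$, so the sum is $2\mathbf u_a^{\rm T}\mathbf v_b$. Different values of $a$ give different rows, which proves (3.2).

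**The matrices $R$ and $G$.** Let $R$ have ones in class III and zeros elsewhere. It is a symmetric circulant, because $p$ divides $n$. Put

$$m_j=\operatorname{Re}\sum_iR_{ij}(E^2)_{ij},\qquad \gamma_b=\mu\,(2n^2-m_{j_b}-2s_b). \tag{3.3}$$

Note that $|m_j|+\phi_j\le\|E^2\|_1\le n^2$.

Let $G$ have the value $\gamma_b$ on the diagonals $i-j=\pm j_b$ and the value $-\gamma_b$ on the diagonals $i-j=\pm(j_b+1)$, for every $b$, and zeros elsewhere. These diagonals are $\pm2$ or $\pm3$ modulo $12$, so they lie in class III. Columns $j_b$ and $n-1-j_b$ of $G$ have sum $\gamma_b$, and all other columns have sum zero. Also $\|G\|_1\le4M\cdot4n^2\le n^3$.

**The column norms.** These bounds give $\|X-\tau^2E\|_1\le2n\tau^3$ and $\|X\|_1\le3n\tau^2$. Therefore

$$\|f(X)-(I+X+\mu\tau^4E^2)\|_1\le8n^2\tau^5+2\|X\|_1^3\le n^6\tau^5 .$$

Consider column $j$ of $I+X+\mu\tau^4E^2$. Class I contributes $\tau^2\|E\|_1$ to its norm, and class II contributes $\mu\tau^4\phi_j$. An entry in class III has the form $r+z$, with $r=\delta_{ij}+\tau^3$ and $z=\tau^4(G+\mu E^2)_{ij}$. For $r>0$,

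$$0\le|r+z|-(r+\operatorname{Re}z)\le\frac{|z|^2}{2r}.$$

The numbers $|z|$ in one column add up to at most $2n^3\tau^4$, so these errors add up to at most $2n^6\tau^5$. Thus, with an error of at most $3n^6\tau^5$,

$$\|f(X)\mathbf e_j\|_1\approx1+\tau^2\|E\|_1+\tau^3\|R\|_1+\tau^4D_j,\qquad D_j=\sum_iG_{ij}+\mu(m_j+\phi_j).$$

By (3.2) and (3.3), $D_{j_b}=2\mu n^2+2\mu(F_b-s_b)\ge\mu n^2$. Reversing the rows and columns of $X$ gives $\overline X$, so columns $j_b$ and $n-1-j_b$ of $f(X)$ have equal norms. Every other column has $D_j\le\mu n^2$. Taking the maximum over $j$ gives (3.1). $\square$

### 3.2 An unconditional quadratic lower bound

**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that the following holds for every sufficiently large $n$ divisible by $192$. Let $\Psi(T)$ be $\kappa_1(T)$ or $\|\exp(-T)\|_1$. Suppose that, for every complex Hermitian Toeplitz matrix $T$ of order $n$ in some neighbourhood of $I$, a computation tree has a completed run, and every completed run returns*

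$$\Psi(T)+O(\|T-I\|_1^3).$$

*The neighbourhood and the implied constant may depend on the tree. Then the cost of the tree is at least $c_0n^2$.*

*In particular, for these $n$, the exact computation of $\kappa_1(T)$ for Hermitian positive definite Toeplitz matrices takes $\Theta(n^2)$ operations.*

*Proof.* Let $q$ be the cost of the tree, and write $n=192M$. Divide the output by $\|T\|_1$ in the first case, and multiply it by $e$ in the second. We obtain a tree of cost $q+O(n)$ that returns $\|f(I-T)\|_1+O(\|T-I\|_1^3)$. Let $K_0\subset\mathbb R$ be the field generated by its finitely many constants.

**A number of high degree.** Since $K_0$ is countable, we can choose $2M$ numbers $\varphi_a,\psi_b\in(0,1)$ that are algebraically independent over $K_0$. Let $K$ be the field they generate over $K_0$. Take $d=2$ and

$$\mathbf u_a=(1,\ \mathrm i\varphi_a),\qquad\mathbf v_b=(\psi_b,\ 1).$$

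Then $F_b=\sum_a\sqrt{\varphi_a^2+\psi_b^2}\in[0,2M]$. Put $\alpha=\sum_bF_b$.

Since $-1$ is not a square in $K_0$, the $M^2$ elements $\varphi_a^2+\psi_b^2$ are irreducible and pairwise non-associate in the polynomial ring $K_0[\varphi,\psi]$. So no nonempty product of distinct ones is a square in $K$. By Kummer theory, their square roots generate an extension of degree $2^{M^2}$, whose Galois group consists of all changes of their signs. Every nontrivial change of signs decreases $\alpha$. Hence

$$[K(\alpha):K]=2^{M^2}. \tag{3.4}$$

**The tree locates $\alpha$.** For $\mathbf s\in[0,2M]^M$, let $T(\tau,\mathbf s)=I-X$, with $X$ from Lemma 3.1. The real and imaginary parts of its entries are polynomials in $(\tau,\mathbf s)$ over $K$ of degree at most $5$. The moduli of the entries of $E$ lie in $K$, so $\beta\in K[\tau]$.

By (3.1), there are positive rationals $\tau_0$ and $B$ with the following property. For $0<\tau<\tau_0$ and every such $\mathbf s$, each completed run on $T(\tau,\mathbf s)$ returns a number $r$ with

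$$\big|\,r-\beta(\tau)-2\mu\tau^4\max_b(F_b-s_b)\big|\le B\tau^5 .$$

Let $\Sigma$ be the set of pairs $(\tau,t)$, $0<\tau<\tau_0$, for which there exist $\mathbf s\in[0,2M]^M$ with $\sum_bs_b=t$ and a completed run on $T(\tau,\mathbf s)$ with $r\le\beta(\tau)+B\tau^5$.

Taking $s_b=F_b$ shows that $(\tau,\alpha)\in\Sigma$. Conversely, if $(\tau,t)\in\Sigma$, then the corresponding $\mathbf s$ has $F_b-s_b\le2B\tau$ for all $b$. Therefore $t(\tau)=\inf\{t:(\tau,t)\in\Sigma\}$ satisfies

$$\alpha-2MB\tau\le t(\tau)\le\alpha. \tag{3.5}$$

**The degree is limited by the cost.** Fix a path of the tree, and introduce one variable for each node of type 2 or 3 on it. Every value on the path is an affine function of these variables and the inputs. A product, a quotient and a square root are described respectively by

$$z=z'z'';\qquad zz''=z',\ z''\ne0;\qquad z^2=z',\ z\ge0 .$$

Thus $\Sigma$ is a finite union of projections of subsets of $\mathbb R^{2+k}$, with $k=O(q+n)$, each defined by sign conditions on polynomials over $K$ of degree at most $10$. By Lemma 2.1, $\Sigma$ is defined by sign conditions on finitely many nonzero polynomials in $K[\tau,t]$ of degree at most $2^{O(q+n)}$.

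The point $(\tau,t(\tau))$ lies on the boundary of $\Sigma$, so one of these polynomials vanishes there. A single polynomial $P$ does so along a sequence $\tau\to0$. After dividing $P$ by a power of $\tau$, we may assume that $P(0,t)$ is not the zero polynomial. By (3.5), $P(0,\alpha)=0$.

Now (3.4) gives $2^{M^2}\le2^{O(q+n)}$, and so $q\ge c_0n^2$ for large $n$. The matching upper bound follows from (2.1), since $\xi_0>0$ for a positive definite matrix. $\square$

**Remark 3.1.** Shamos and Yuval [19] showed that the sum of all distances among $n$ points in the plane requires $\Omega(n^2)$ square roots, and (3.4) is a fact of the same kind. It cannot be applied directly to $\kappa_1(T)$, whose value contains only $O(n)$ square roots. The quadratic cost comes from establishing which column is the largest. Examining an input at which all the inequalities are tight is an idea that goes back to Rabin [18].

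**Remark 3.2.** In Definition 2.1, an FFT is free, and a Toeplitz matrix-vector product or a vector norm costs $O(n)$. A Toeplitz solve also costs $O(n)$, because the solution can be guessed and checked. An exact formula for $\kappa_1(T)$ assembled from these operations, as $\kappa_1^{GSF}(T)$ is, must therefore use $\Omega(n)$ of them. The exponent $3$ in the theorem cannot be replaced by $2$, since $\|T^{-1}\|_1=\|2I-T\|_1+O(\|T-I\|_1^2)$.

### 3.3 Real matrices in finite precision

**Theorem 3.2.** *Assume Hypothesis OV, and let $\delta>0$. No randomized algorithm computes $\kappa_1(T)$ with relative error $n^{-29}$ in time $O(n^{2-\delta})$ for all real symmetric positive definite Toeplitz matrices with $O(\log n)$-bit entries and $\|T-I\|_1\le1/n$. The same holds for $\|\exp(-T)\|_1$.*

*Proof.* Take an instance of the orthogonal vectors problem, and let $\nu_b$ be the number of indices $a$ with $\mathbf u_a^{\rm T}\mathbf v_b=0$. Apply Lemma 3.1 to the vectors $(\mathbf u_a,1)$ and $(\mathbf v_b,-1)$, with

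$$s_b=\Big(\sum_a\mathbf u_a\Big)^{\rm T}\mathbf v_b-M .$$

Since $|k-1|-(k-1)$ equals $2$ for $k=0$ and $0$ for integers $k\ge1$, we have $F_b-s_b=2\nu_b$.

Let $\tau$ be a power of two in $[n^{-7}/2,\,n^{-7}]$. Then $T=I-X$ belongs to the stated class. The indices $j_b$ are congruent modulo $p$, so the columns $R\mathbf e_{j_b}$ coincide. All the numbers $m_{j_b}$ are therefore entries of the single vector $E^2R\mathbf e_{j_0}$, which takes two integer convolutions. Thus $T$ and $\beta(\tau)$ are computed in time $n\log^{O(1)}n$.

By (3.1), the number $(\|f(X)\|_1-\beta(\tau))/\tau^4$ is at most $3/n$ if there is no orthogonal pair, and at least $2-3/n$ otherwise. A relative error $n^{-29}$ in $\|f(X)\|_1$ changes it by $O(1/n)$. Since $n=O(M\log^2M)$, the assumed algorithm would contradict Hypothesis OV. $\square$

The exponent $29$ has not been optimized. For matrices far from the identity, a much lower accuracy is already expensive, as we show next.

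### 3.4 Relationship between the accuracy and the cost

Let $\mathcal T$ be the class of real Toeplitz matrices that differ from a circulant in a single diagonal, have $O(\log n)$-bit entries, and satisfy $\kappa_1(T)\le n^{O(1)}$, $\xi_0\neq0$ and $\Gamma(T)\le n$. The implied constants are the absolute ones arising in the next proof.

**Lemma 3.2.** *Let $\mathbf u_a,\mathbf v_b\in\{0,1\}^d$ $(0\le a,b<M)$, with $M$ sufficiently large, and let $\nu=\max_b\#\{a:\mathbf u_a^{\rm T}\mathbf v_b=0\}$. In deterministic time $n\log^{O(1)}n$ one can compute $T\in\mathcal T$ of order $n=\Theta(dM)$ and positive integers $\rho$ and $\beta_0=O(d^3M)$ such that*

$$\big|\,\|T^{-1}\|_1/\rho-\beta_0-2\nu\,\big|\le1/2. \tag{3.6}$$

*Proof.* For a polynomial, $\|\cdot\|_1$ denotes the sum of the moduli of its coefficients. Put $p=6d+2$, $\omega=2d+1$, $\lambda=d+3$ and $n=2p(2M+1)$. Index the coordinates by $1\le l\le d$, and define

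$$U_a=z^{3d}\Big(z^{-1}-1+z+\sum_lu_{a,l}z^{-3l}\Big),$$

$$V_b=1+(1+z)\sum_l\big(v_{b,l}z^{3l}+(1-v_{b,l})z^{3(d+l)}\big).$$

These polynomials have degree less than $p$. We have $\|U_a\|_1\le\lambda$ and $U_a(1)>0$. The coefficients $V[k]$ of $V_b$ are zeros and ones, with sum $\omega$.

The coefficient of $z^{3d+k}$ in $U_aV_b$ is

$$V[k+1]-V[k]+V[k-1]+\sum_lu_{a,l}V[k+3l].$$

For $k\ne0$ it is nonnegative, because each nonconstant term of $V_b$ has a neighbour. For $k=0$ it equals $\mathbf u_a^{\rm T}\mathbf v_b-1$. Hence

$$\|U_aV_b\|_1=\begin{cases}\omega\,U_a(1)+2,&\mathbf u_a^{\rm T}\mathbf v_b=0,\\ \omega\,U_a(1),&\text{otherwise.}\end{cases} \tag{3.7}$$

Arrange these polynomials as separated blocks of

$$w(z)=\lambda\sum_bz^{2pb}V_b+\sum_az^{2p(M+a)}U_a .$$

Then $\deg w<n-3p$ and $\|w\|_1\le M\lambda(\omega+1)\le n^2$. Let $C=w(Z)$, and let $N$ be the Toeplitz matrix with ones where $j-i=n-p$ and zeros elsewhere.

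The vector $NC\mathbf e_j$ consists of a window of $p$ cyclically consecutive coefficients of $w$, followed by zeros. Every window occurs for some $j$, and a window meets at most one block. If it contains all of $\lambda V_b$, then (3.7) gives

$$\|CNC\mathbf e_j\|_1=\lambda\|wV_b\|_1=\lambda\big(\omega\,w(1)+2\,\#\{a:\mathbf u_a^{\rm T}\mathbf v_b=0\}\big)\ge M\lambda^2\omega^2 .$$

Any other window has 1-norm at most $\lambda(\omega-1)$, so it gives a column of norm at most $M\lambda^2(\omega^2-1)$. With $\beta_0=\omega\,w(1)=O(d^3M)$, we conclude that

$$\|CNC\|_1=\lambda(\beta_0+2\nu). \tag{3.8}$$

Next we make the circulant invertible. Compute its eigenvalues by the FFT, with error at most $n^{-4}/12$. The negative of each computed value is within $n^{-4}/3$ of at most one of the $n+1$ numbers $kn^{-4}$, $0\le k\le n$. Choose a number $\zeta$ among these that is close to none of them, and put $W=C+\zeta I$. Then $\zeta\le n^{-3}$ and $\|W^{-1}\|_2\le4n^4$.

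The product $NWN$ involves only the coefficients of $w$ with indices strictly between $n-2p$ and $n$, so it is zero. For $\sigma=n^3$ it follows that

$$T=W^{-1}-\sigma N\qquad\text{has the inverse}\qquad T^{-1}=W+\sigma WNW .$$

Hence $\|T^{-1}/\sigma-CNC\|_1=O(1/n)$. Together with (3.8), this gives (3.6) with $\rho=\sigma\lambda$.

For this matrix, $NW\mathbf e_0=0$, so $\mathbf x=W\mathbf e_0$ and $\xi_0=\lambda+\zeta$. Also $NW\mathbf e_{n-1}=\xi_0\mathbf e_{p-1}$, so $\|\mathbf y\|_1\le(1+\sigma\xi_0)\|W\|_1$. Therefore

$$\Gamma(T)\le(1+o(1))\,M\,\frac{(\omega+1)^2}{\omega^2}\le2M .$$

Finally, $\|T\|_1$ and $\|T^{-1}\|_1$ are at most $n^{O(1)}$. So (3.6) and $\Gamma(T)\le n$ remain valid when the first column of the circulant $W^{-1}$ is computed by the FFT to sufficiently many, namely $O(\log n)$, bits. $\square$

**Theorem 3.3.** *Assume Hypothesis OV, and let $0<\delta<\theta\le1$. No randomized algorithm computes $\kappa_1(T)$ with relative error $n^{-\theta}$ in time $O(n^{1+\theta-\delta})$ for all $T\in\mathcal T$. In particular, relative error $1/n$ requires time $n^{2-o(1)}$.*

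*Proof.* Split the vectors $\mathbf u_a$ into $O(M/m)$ groups of size at most $m=\lceil M^{\theta-\delta/2}\rceil$. For each group, repeat its members cyclically to form a list of length $M$. Apply Lemma 3.2 to this list and all the $\mathbf v_b$.

Either $\nu=0$ or $\nu\ge M/(2m)$. By (3.6), the two cases are distinguished by a relative error that is a small constant times $1/(d^3m)$. For large $M$, the error $n^{-\theta}$ is smaller than this.

Repeat each call $O(\log M)$ times and take the median, so that all calls succeed with high probability. The total time is $(M/m)\,n^{1+\theta-\delta}\log^{O(1)}M=M^{2-\delta/2+o(1)}$, which contradicts Hypothesis OV. $\square$

For small $\theta$, a randomized algorithm comes close to this bound (Theorem 4.2). Deterministic algorithms face a further obstacle. Let $\mathcal C_c$ be the class of Boolean circuits with $m$ inputs, arbitrary gates of fan-in two, size at most $cm$ and depth at most $c\log m$. Let $\mathsf E^{\mathsf{NP}}$ be the class of functions computable in time $2^{O(m)}$ with an $\mathsf{NP}$ oracle. We use two published facts.

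- **(V)** [21, 22] A circuit of size $O(m)$ and depth $O(\log m)$ can be converted in time $2^{o(m)}$ into a disjunction of $2^{o(m)}$ formulas in conjunctive normal form (CNF), each with $2^{o(m)}$ clauses.
- **(BV)** [6] Consider conjunctions of $m^{O(1)}$ disjunctions of three circuits from $\mathcal C_c$. Suppose that a deterministic algorithm distinguishes, in time $2^m/m^{\omega(1)}$, those true on all inputs from those true on at most half. Then some function in $\mathsf E^{\mathsf{NP}}$ is not computed by circuits from $\mathcal C_c$.

**Theorem 3.4.** *Suppose that, for some $\theta,\delta\in(0,1)$, a deterministic algorithm computes $\kappa_1(T)$ with relative error $n^{-\theta}$ in time $O(n^{2-\delta})$ for all $T\in\mathcal T$. Then, for every $c$, some function in $\mathsf E^{\mathsf{NP}}$ is not computed by circuits from $\mathcal C_c$.*

*Proof.* We solve the problem in (BV). Apply (V) to the negation of each disjunction. This writes the negation of the whole formula as a disjunction of $2^{o(m)}$ CNFs. In the first case of (BV), none of them is satisfiable. In the second case, one of them is true on a fraction $2^{-o(m)}$ of the inputs.

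Add a dummy variable if $m$ is odd, split the variables into two halves, and let $M=2^{m/2}$. Fix one of the CNFs. For each assignment to a half, form the indicator vector of the clauses that it leaves unsatisfied. The orthogonal pairs are exactly the satisfying assignments [23].

In Lemma 3.2 we now have $d=M^{o(1)}$ and $n=M^{1+o(1)}$, and we must tell $\nu=0$ from $\nu\ge M^{1-o(1)}$. By (3.6), relative error $n^{-\theta}$ suffices. The total time is $2^{o(m)}M^{2-\delta}=2^{(1-\delta/2+o(1))m}$, so (BV) applies. $\square$

**Remark 3.3.** Theorem 3.4 does not say that such an algorithm is impossible. It says that finding one would prove a circuit lower bound of the kind sought since [21], of which we know no proof. Abboud and Backurs [1] used this type of argument for longest common subsequences. Orthogonal vectors were used to bound the cost of high-accuracy numerical problems in [2].

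## 4 Estimators with proven accuracy

In this section we count exact arithmetic operations. The GSF condition number bounds the total increase of the column norms along the recurrence (2.1). It therefore tells us how many columns need to be inspected.

**Algorithm 1. A guaranteed enclosure of $\kappa_1(T)$**

**Step 1.** Choose $0<\varepsilon\le1$ and solve for $\mathbf x$ and $\mathbf y$. Put $g=\|\mathbf x\|_1\|\mathbf y\|_1/|\xi_0|$ and

$$\Delta_j=\frac{1}{|\xi_0|}\sum_{i=1}^j\big(|\eta_{n-1-i}|\,\|\mathbf x\|_1+|\xi_{n-i}|\,\|\mathbf y\|_1\big),\qquad0\le j<n .$$

**Step 2.** For $k=1,2,4,\dots$, do the following.

- Let $J$ consist of $0$ and the indices $j$ with $\lfloor k\Delta_j/(2g)\rfloor>\lfloor k\Delta_{j-1}/(2g)\rfloor$.
- Compute $\ell=\max_{j\in J}\|\mathbf c_j\|_1$ by the GSF.
- If $2g/k\le\varepsilon\ell$, return $\tilde\kappa=\|T\|_1\,\ell$.

**Theorem 4.1.** *Let $T$ be a nonsingular Toeplitz matrix with $\xi_0\ne0$. Then Algorithm 1 returns $\tilde\kappa$ with $\tilde\kappa\le\kappa_1(T)\le(1+\varepsilon)\tilde\kappa$. After the two solves it uses $O(\varepsilon^{-1}\Gamma(T)\,n\log n)$ operations.*

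*Proof.* Since $\|Z_0\|_1\le1$, the recurrence (2.1) gives $\|\mathbf c_j\|_1\le\|\mathbf c_i\|_1+\Delta_j-\Delta_i$ for $i\le j$. If $i$ is the last element of $J$ not exceeding $j$, then $\Delta_j-\Delta_i<2g/k$. Hence

$$\ell\le\|T^{-1}\|_1\le\ell+2g/k,$$

which proves the enclosure.

If $k\ge4\Gamma(T)/\varepsilon$, then $2g/k\le\varepsilon\|T^{-1}\|_1/2$. In that case $\ell\ge\|T^{-1}\|_1/2$, and the algorithm stops. Since $\Delta_{n-1}\le2g$, we have $|J|\le k+1$. So $O(\Gamma(T)/\varepsilon)$ columns are computed in all. $\square$

**Remark 4.1.** The matrices in Table 4 of [10] have $\Gamma(T)<3$, so $O(1/\varepsilon)$ columns suffice for them. The dependence on $\Gamma(T)$ will be hard to improve in general. A deterministic word RAM algorithm with time $n^{1+o(1)}\Gamma(T)^{1-\delta}\varepsilon^{-O(1)}$ would satisfy the assumption of Theorem 3.4 for small $\theta$.

Randomization removes $\Gamma(T)$. The next statement is a direct application of Indyk's median estimator [15], and we include it for comparison with Theorem 3.3.

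**Theorem 4.2.** *Let $T$ be a real nonsingular Toeplitz matrix and $0<\varepsilon<1$. Given independent standard Cauchy variables, one can compute $\kappa_1(T)$ with relative error $\varepsilon$, with probability at least $1-1/n$, in $O(\varepsilon^{-2}n\log^3n)$ operations.*

*Proof.* If $\mathbf z$ has independent standard Cauchy entries, then entry $j$ of $T^{-\rm T}\mathbf z$ is $\|\mathbf c_j\|_1$ times a standard Cauchy variable. The modulus of such a variable has distribution function $\frac2\pi\arctan t$. At $t=1\pm\varepsilon$ this differs from $1/2$ by at least $\varepsilon/8$.

Take the median of the moduli of entry $j$ over $k$ independent vectors $\mathbf z$. By Hoeffding's inequality, it lies within a factor $1\pm\varepsilon$ of $\|\mathbf c_j\|_1$, except with probability $2\exp(-k\varepsilon^2/32)$. Choose $k=\lceil32\varepsilon^{-2}\log(2n^2)\rceil$, and return $\|T\|_1$ times the largest median. Each solve costs $O(n\log^2n)$ operations [7]. $\square$

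## 5 Conclusion

Two columns determine the inverse of a Toeplitz matrix whenever the GSF applies, but they do not give cheap access to its exact 1-norm. For complex matrices and exact algebraic computation, generating the whole inverse is optimal up to a constant factor for infinitely many $n$. For real matrices, under Hypothesis OV, relative error $1/n$ already requires essentially quadratic time. Coarser estimates are cheaper, and the GSF condition number controls the cost of a guaranteed one.

Three questions remain open. We have no unconditional quadratic bound for real matrices. Between the conditional lower bound $n/\varepsilon$ and the randomized upper bound $n/\varepsilon^2$, the correct power of $\varepsilon$ is unknown. Finally, our results do not exclude a deterministic superfast estimate within a constant factor for all Toeplitz matrices.
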